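\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\e}{\mathbb{E}}

\title{A Short Proof of Near-Optimality for Two-Source\\ Cyclic Scheduling with Packet Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace*{-1.5cm}

\begin{abstract}
Two sources that share a lossy channel without feedback can be served according to a fixed repeating pattern. Liyanaarachchi, Ulukus and Akar proposed a search procedure, NOTS, and argued that it comes within any $\epsilon>0$ of the best weighted age of information (AoI) achievable by such patterns. We give a short, self-contained proof of this result. The assumptions are independent service times with finite variance, independent packet drops with probabilities below one, and positive weights. The limits of the search are taken outward from round robin. The proof rests on a second moment inequality for integers and on one observation about a closed walk. It also gives a guarantee that does not depend on the system parameters: with search resolution $\alpha$, NOTS is within a factor $(1+1/\alpha)^3$ of the optimum.
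\end{abstract}

\section{Introduction}
A monitor that tracks several sources over one channel needs recent samples from all of them. Recency is commonly measured by the age of information (AoI), the time since the newest delivered sample was generated \cite{kaul}. When the scheduler is not told which packets were lost, it cannot react to the ages. A natural choice is then a \emph{cyclic schedule}, which repeats a finite pattern of transmissions.

For two sources with different service times and drop probabilities, Liyanaarachchi, Ulukus and Akar \cite{lua,lua2} designed the near optimal two source scheduler (NOTS). It scans a grid of ratios between the two transmission counts, builds an evenly spread pattern for each ratio, and keeps the best one. Their main theoretical result is that a fine enough grid brings NOTS within any $\epsilon>0$ of the optimum over all cyclic schedules.

The argument in \cite[Sections~4.1 and~5]{lua} computes the AoI from a Markov chain on pairs of positions in the pattern. It justifies informally that the evenly spread pattern is best for both sources. It then approaches an optimal ratio by bisection, comparing the patterns met along the way. In this paper, we prove the result in the same two-source model without the Markov chain, without comparing patterns entry by entry, and without assuming that the optimum is attained. Our contributions are as follows:
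\begin{itemize}
\item We bound the mean AoI of each source from below by an explicit function of the ratio alone, using the fact that $(R-k)(R-k-1)\geq0$ for integers $R$ and $k$ (Lemma~\ref{lem:lower}).
\item We show that the pattern built by NOTS meets both bounds at once. A single observation about a closed walk handles the recursion of the algorithm and the symmetry between the sources (Lemma~\ref{lem:walk}).
\item We deduce, by rounding the ratio once, that NOTS with resolution $\alpha$ is within a factor $(1+1/\alpha)^3$ of the optimum (Theorem~\ref{thm:main}). The search limits of NOTS are taken outward from round robin. This is left implicit in \cite{lua}, and Remark~\ref{rem:limits} shows that it is needed.
\end{itemize}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} fixes the model. Section~\ref{sec:analysis} derives the lower bound. Section~\ref{sec:two} describes NOTS and proves the theorem, and Section~\ref{sec:conclusions} concludes.

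\section{Related Work}\label{sec:related}
Cyclic schedulers for AoI were studied in \cite{eywa} for equal deterministic service times, and in \cite{gau} for heterogeneous service times without packet drops. The model, the two algorithms and the near-optimality statement considered here are from \cite{lua,lua2}, and our formula \eqref{eq:age} is a compact form of their AoI expression. Cutting the age curve into trapezoids is standard \cite{kaul}.

The optimality of evenly spread sequences is a classical theme. Hubbard \cite{hubbard} minimized a convex lattice energy by making the distances between $i$th neighbors take at most two adjacent values, for every $i$. Lemma~\ref{lem:lower} is this idea applied to AoI. Hajek \cite{hajek} introduced multimodularity to prove an extremal property of such sequences in queueing, and \cite{ghl} shows that they are optimal for certain two-queue polling systems. We do not need multimodularity.

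It is also known that procedures modeled on Euclid's algorithm produce evenly spread words. See Demaine et al.\ \cite{demaine}, who analyze a procedure of Bjorklund, and Ghezzi and Baldacci \cite{gb}, who consider the gaps of both symbols. Describing such words as lattice paths in a narrow strip, and reducing them block by block, are standard in digital geometry \cite{kr}. Lemma~\ref{lem:walk} is a short direct version of these ideas for the procedure of \cite{lua}.

The only outside result that we use is the ergodic theorem in the following form \cite{durrett}: if $X_1,X_2,\ldots$ are i.i.d.\ and $Y_m=f(X_m,X_{m+1},\ldots)$ is integrable, then $\frac1M\sum_{m=1}^M Y_m\to\e[Y_1]$ almost surely.

\section{System Model}\label{sec:model}
Two sources transmit back to back on one channel, and each packet is generated when its transmission starts. The service times of source-$n$ are identically distributed, with mean $s_n>0$ and finite variance $v_n$. A source-$n$ packet is dropped with probability $p_n<1$, and we write $u_n=1-p_n$. All service times and drop events are independent. The age of source-$n$ grows at unit rate and, when a source-$n$ packet is delivered, is reset to the service time of that packet. Its long-run time average is denoted by $\e[\Delta_n]$.

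A \emph{pattern} $P$ is a finite word over $\{1,2\}$ in which source-$n$ appears $\alpha_n\geq1$ times. Its \emph{ratio} is $a=\alpha_2/\alpha_1$. The scheduler repeats $P$ forever, and we call each repetition a \emph{round}. Given weights $w_1,w_2>0$ with $w_1+w_2=1$, the weighted AoI and its optimal value are
\begin{align}
J(P)=w_1\e[\Delta_1]+w_2\e[\Delta_2],\qquad J^*=\inf_P J(P).
\end{align}
We write $J_{RR}$ for the weighted AoI of the round robin pattern $[1,2]$.

\section{AoI Analysis}\label{sec:analysis}
We work with source-$1$. The results for source-$2$ follow by exchanging the indices and replacing $a$ with $1/a$.

\subsection{Mean AoI of a Pattern}
Pick one of the $\alpha_1$ appearances of source-$1$ uniformly at random, and suppose that its packet is delivered, with service time $D$. Let $T$ be the time from this delivery to the next source-$1$ delivery. Let $G$ and $R$ be the numbers of source-$1$ and source-$2$ transmissions during this time.

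The variable $G$ is geometric on $\{1,2,\ldots\}$ and independent of the chosen appearance, with $\e[G]=1/u_1$ and $\e[G^2]=(1+p_1)/u_1^2$. The variable $R$ counts the $2$s in $G$ consecutive gaps between $1$s. Each of these gaps is uniform over the $\alpha_1$ gaps of the cyclic pattern, so
\begin{align}
\e[R\mid G]=aG. \label{eq:mean}
\end{align}
Given $(G,R)$, the time $T$ has mean $Gs_1+Rs_2$ and variance $Gv_1+Rv_2$. Hence, by \eqref{eq:mean},
\begin{align}
\e[T]=\frac{s_1+as_2}{u_1},\qquad
\e[T^2]=(s_1^2+2as_1s_2)\e[G^2]+(v_1+av_2)\e[G]+s_2^2\,\e[R^2], \label{eq:T}
\end{align}
and both are finite because $R\leq\alpha_2G$.

Between the two deliveries, the age curve bounds a trapezoid of width $T$ and area $DT+T^2/2$, where $D$ is independent of $T$ and has mean $s_1$. Group the trapezoids by the round in which they start. The rounds are i.i.d., and the total area and total width of the $m$th group are fixed functions of rounds $m,m+1,\ldots$. Their means are $\alpha_1u_1\e[DT+T^2/2]$ and $\alpha_1u_1\e[T]$. By the ergodic theorem, the time average of the age is almost surely the quotient of these means, which is $s_1+\e[T^2]/(2\e[T])$. Substituting \eqref{eq:T} gives
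\begin{align}
\e[\Delta_1]=s_1+\frac{L(a)+u_1s_2^2\,\e[R^2]}{2(s_1+as_2)},\qquad
L(a)=\frac{1+p_1}{u_1}(s_1^2+2as_1s_2)+v_1+av_2. \label{eq:age}
\end{align}
Thus, for a given ratio, the pattern matters only through $\e[R^2]$.

\subsection{Lower Bound}
For $x\geq0$, let $\psi$ be the linear interpolation of the squares of the integers,
\begin{align}
\psi(x)=(2k+1)x-k(k+1),\qquad k=\lfloor x\rfloor.
\end{align}
It is convex and increasing, and $\max(x,x^2)\leq\psi(x)\leq x^2+\frac14$. For real $a>0$, define
\begin{align}
Q(a)=L(a)+u_1s_2^2\,\e[\psi(aG)],\qquad F_1(a)=s_1+\frac{Q(a)}{2(s_1+as_2)}. \label{eq:F}
\end{align}
Define $F_2(a)$ in the same way, with the indices exchanged and $a$ replaced by $1/a$, and let $F=w_1F_1+w_2F_2$.

\begin{lemma}\label{lem:lower}
Every pattern with ratio $a$ satisfies $\e[\Delta_n]\geq F_n(a)$ for $n=1,2$. Equality holds for source-$1$ if $|R-aG|<1$ always holds, and likewise for source-$2$.
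\end{lemma}

\begin{proof}
Let $k=\lfloor aG\rfloor$. Since $R$ is an integer, $(R-k)(R-k-1)\geq0$, that is,
\begin{align}
R^2\geq(2k+1)R-k(k+1).
\end{align}
This is an equality if $|R-aG|<1$, because then $R\in\{k,k+1\}$. By \eqref{eq:mean}, the right side has conditional mean $\psi(aG)$ given $G$. Take expectations and use \eqref{eq:age}.
\end{proof}

\section{Cyclic Scheduling for Two Sources}\label{sec:two}
\subsection{The NOTS Algorithm}
For given counts $(\alpha_1,\alpha_2)$, NOTS builds its pattern by Algorithm~\ref{alg:place}. The algorithm holds $c_1$ copies of a block $b_1$ and $c_2$ copies of a block $b_2$. A \emph{merge} deals the copies of $b_2$ out to the copies of $b_1$. That is, it writes $c_2=mc_1+d$ with $0\leq d<c_1$, and sets
\begin{align}
(b_1,\;b_2,\;c_1,\;c_2)\gets(b_1b_2^{\,m},\;b_1b_2^{\,m+1},\;c_1-d,\;d), \label{eq:merge}
\end{align}
where products and powers denote concatenation. A merge preserves the total numbers of $1$s and $2$s. It lowers the number of blocks from $c_1+c_2$ to $c_1$, so the algorithm stops.

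\begin{algorithm}[ht]
\caption{Pattern with given counts $(\alpha_1,\alpha_2)$}\label{alg:place}
\begin{algorithmic}
\State $(b_1,b_2,c_1,c_2)\gets([1],[2],\alpha_1,\alpha_2)$
\State merge
\While{$\min(c_1,c_2)>1$}
  \State if $c_1>c_2$, exchange $(b_1,c_1)$ with $(b_2,c_2)$
  \State merge
\EndWhile
\State \Return $b_1^{\,c_1}b_2^{\,c_2}$
\end{algorithmic}
\end{algorithm}

This is Algorithm~1 of \cite{lua}, written for patterns. There, a $1$ followed by $r$ copies of $2$ is recorded as the number $r$, and the first merge appears as the initialization. When $d=0$, the surviving block is named $b_2$ there, which does not change the output.

The search itself is Algorithm~2 of \cite{lua}. It takes an integer resolution $\alpha\geq1$ and moves away from $a=1$ in both directions, until one source alone costs more than round robin. We will see that $F_n(a)$ is the mean AoI of source-$n$ under Algorithm~\ref{alg:place}, so the limits of the search are
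\begin{align}
a_{max}=\inf\{a\geq1: w_1F_1(a)>J_{RR}\},\qquad
a_{min}=\sup\{a\leq1: w_2F_2(a)>J_{RR}\}. \label{eq:limits}
\end{align}
The ratios tested are
\begin{align}
\mathcal A=\{1\}\cup\Big\{\frac k\alpha: k\geq\alpha,\ \frac k\alpha<a_{max}\Big\}\cup\Big\{\frac\alpha k: k\geq\alpha,\ \frac\alpha k>a_{min}\Big\},
\end{align}
where $k$ is an integer. NOTS writes each $a\in\mathcal A$ in lowest terms as $\alpha_2/\alpha_1$, runs Algorithm~\ref{alg:place}, and returns a pattern $P_\alpha$ with the smallest weighted AoI among those obtained.

\subsection{Proof of Optimality}
We first show that Algorithm~\ref{alg:place} attains the lower bound. We then show that little is lost by testing only the ratios in $\mathcal A$.

\begin{lemma}\label{lem:walk}
For all $\alpha_1,\alpha_2\geq1$, the output of Algorithm~\ref{alg:place} satisfies $\e[\Delta_n]=F_n(\alpha_2/\alpha_1)$ for both $n=1$ and $n=2$.
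\end{lemma}

\begin{proof}
Given a cyclic word with $c_1$ letters $x$ and $c_2$ letters $y$, consider the closed walk that rises by $c_2$ at each $x$ and falls by $c_1$ at each $y$. Let $\rho$ be its range, i.e., its greatest height minus its least height. Call the word \emph{balanced} if $\rho<c_1+c_2$. Exchanging the roles of the two letters only reflects the walk, so it does not affect balance.

Suppose that $c_1\geq1$, and let $\rho_x$ be the range of the heights immediately before the letters $x$. A lowest point of the walk is followed by an $x$, and a highest point is preceded by an $x$. Therefore $\rho=\rho_x+c_2$, and
\begin{align}
\text{the word is balanced}\iff\rho_x<c_1. \label{eq:key}
\end{align}

Read the output as a word in the blocks $x=b_1$ and $y=b_2$ of each stage, going backward from the last stage. At the last stage the word is $x^{c_1}y^{c_2}$. It is balanced, since $\min(c_1,c_2)\leq1$ gives $\rho=c_1c_2<c_1+c_2$.

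Now undo a merge \eqref{eq:merge}, passing from a balanced word $W'$ to a word $W$. The word $W$ consists of $c_1-d$ blocks $xy^m$ and $d$ blocks $xy^{m+1}$. In the walk of $W$, the first kind of block has net rise $c_2-mc_1=d$, and the second has net fall $c_1-d$. These are exactly the steps of the walk of $W'$. Hence
\[
\rho_x(W)=\rho(W')<(c_1-d)+d=c_1,
\]
and $W$ is balanced by \eqref{eq:key}. By induction, the output is balanced as a word over $\{1,2\}$.

Finally, apply \eqref{eq:key} to the output with $x=1$. The heights immediately after the $1$s also have range $\rho_x<\alpha_1$. From one source-$1$ delivery to the next, the height changes by $G\alpha_2-R\alpha_1$. Thus $|G\alpha_2-R\alpha_1|<\alpha_1$, which says that $|R-aG|<1$. Taking $x=2$ gives the same for source-$2$, and Lemma~\ref{lem:lower} applies.
\end{proof}

\begin{lemma}\label{lem:F}
For $n=1,2$, the following hold.
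\begin{enumerate}
\item[(i)] For every $c$, the set $\{a>0:F_n(a)\leq c\}$ is an interval, possibly empty.
\item[(ii)] If $1/\lambda\leq a'/a\leq\lambda$ for some $\lambda\geq1$, then $F_n(a')\leq\lambda^3F_n(a)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both statements are invariant under $a\mapsto1/a$, so we may take $n=1$. Since $Q$ is convex, the condition $Q(a)\leq2(c-s_1)(s_1+as_2)$ defines an interval. This is (i).

For non-integer $x>0$, we have $x\psi'(x)\leq2x^2+x\leq3\psi(x)$, so $\psi(x)/x^3$ is nonincreasing. As $L$ is affine with nonnegative coefficients, $Q$ is increasing and $Q(\lambda a)\leq\lambda^3Q(a)$. Now replace $a$ by $a'$ in the fraction in \eqref{eq:F}. If $a'\geq a$, the numerator grows by a factor of at most $\lambda^3$ and the denominator does not decrease. If $a'\leq a$, the numerator does not increase and the denominator shrinks by a factor of at most $\lambda$. This proves (ii).
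\end{proof}

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, for every integer $\alpha\geq1$, NOTS with the limits \eqref{eq:limits} terminates, and
\begin{align}
\inf_{a\in\mathbb Q,\,a>0}F(a)=J^*\leq J(P_\alpha)\leq\Big(1+\frac1\alpha\Big)^3J^*. \label{eq:main}
\end{align}
In particular, for every $\epsilon>0$, we have $J(P_\alpha)\leq J^*+\epsilon$ whenever $\alpha\geq7J_{RR}/\epsilon$.
\end{theorem}

\begin{proof}
Since $Q(a)\geq u_1s_2^2a^2$, we have $F_1(a)\to\infty$ as $a\to\infty$. Hence $a_{max}<\infty$, and symmetrically $a_{min}>0$, so $\mathcal A$ is finite. Lemmas~\ref{lem:lower} and~\ref{lem:walk} give the equality in \eqref{eq:main}, and also
\[
J(P_\alpha)=\min_{a\in\mathcal A}F(a)\leq F(1)=J_{RR}.
\]

Let $P$ be any pattern, with ratio $a$, and put $\lambda=1+1/\alpha$. It suffices to show that $J(P_\alpha)\leq\lambda^3F(a)$, because $F(a)\leq J(P)$. This is clear for $a=1$, and by symmetry we may assume that $a>1$.

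Suppose that $a>a_{max}$. The set $\{w_1F_1\leq J_{RR}\}$ is an interval by Lemma~\ref{lem:F}(i). It contains $1$ and, by \eqref{eq:limits}, misses some point between $1$ and $a$. So it misses $a$, and $F(a)\geq w_1F_1(a)>J_{RR}\geq J(P_\alpha)$.

Suppose instead that $a\leq a_{max}$, and let $a'$ be the largest multiple of $1/\alpha$ strictly below $a$. Then $1\leq a'<a_{max}$, so $a'\in\mathcal A$. Moreover, $a'<a\leq a'+1/\alpha\leq\lambda a'$. By Lemma~\ref{lem:F}(ii), $J(P_\alpha)\leq F(a')\leq\lambda^3F(a)$.

This proves \eqref{eq:main}. The last claim follows from $\lambda^3\leq1+7/\alpha$ and $J^*\leq J_{RR}$.
\end{proof}

\begin{remark}\label{rem:limits}
In \cite{lua}, the limits \eqref{eq:limits} are written without a range for $a$. We have used the ranges that the two loops of the algorithm scan, namely $a\geq1$ and $a\leq1$. The infimum defining $a_{max}$ cannot be taken over all $a>0$. For example, let $p_1=p_2=0$, $s_1=s_2=1$, $v_1=8$, $v_2=0$ and $w_1=3/4$, so that $J_{RR}=4$. Then $w_1F_1(a)\to33/8>4$ as $a\to0$, so that reading would give $a_{max}=0$, and no ratio above $1$ would be tested. But \eqref{eq:F} gives $F_1(a),F_2(a)\geq4$ for all $a\leq1$, while the pattern $[1,2,2]$ achieves $F(2)=11/3$.
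\end{remark}

\section{Conclusions}\label{sec:conclusions}
For two sources with independent service times and packet drops, the best weighted AoI at a given ratio $a$ is the explicit quantity $F(a)$. The pattern built by NOTS attains it because its walk stays in a narrow strip. Rounding the ratio to the search grid then costs at most a factor $(1+1/\alpha)^3$, which gives the near-optimality theorem of \cite{lua}. The walk argument is specific to two letters, and we make no claim about the schedulers proposed in \cite{lua} for three or more sources.

\end{document}
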